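\documentclass[onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\KK}{\mathsf{K}}
\newcommand{\Sp}{\mathbf{P}}

\begin{document}
\title{A Class of Interference Channels with Feedback Whose Capacity Is a Maximum over the Effective Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heidari, Shirani and Pradhan argued that some interference channels with feedback require codes whose effective length is finite but larger than one. In that regime, both the capacity and the optimal length were left undetermined. We construct a family of two-user interference channels with feedback, on fixed finite alphabets, for which both can be found exactly. The transmitters learn correlated noise sequences from the feedback. They share an intermittent binary link, with crossover probability at least $1/5$, which outputs pure noise when their inputs disagree. The capacity region is a rectangle, one side of which is the maximum of an explicit function of an integer $k$, provided that the maximizer $k^*$ is finite and the link is on at most a fraction $1/k^*$ of the time. If the maximizer is also unique, the dependency spectrum of the link inputs concentrates on the single degree $k^*$ in every capacity-achieving sequence of codes. Every positive integer occurs as $k^*$. Under an explicit bound on how often the link is on, we also find the exact correlation threshold beyond which codes of unbounded effective length are sub-optimal. Finally, we give one three-user channel whose capacity region has infinitely many faces and edges, where the $k$th edge forces the spectrum to concentrate on degree $k$.
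\end{abstract}

\section{Introduction}
The classical capacity theorems are proved with long random codes, and the length of the code does not appear in the answer. In point-to-point communication nothing is lost by letting each transmitted symbol depend on more and more data. In a network there can be a loss. Terminals with correlated observations may need to produce matching outputs, and this becomes harder as each output involves more observations. The obstruction goes back to G\'acs and K\"orner \cite{GK} and to Witsenhausen \cite{Wit}.

Dueck \cite{Dueck81}, and later Wagner, Kelly and Altu\u{g} \cite{WKA}, used nearly identical sources to show that standard single-letter schemes are sub-optimal. Shirani and Pradhan explained this through the \emph{dependency spectrum} and the \emph{effective length} of an encoder. They showed that single-letter random ensembles put their spectrum on degree one and on unbounded degrees \cite{SP17}. Schemes with an inner code of fixed length were developed in \cite{SP19,Pad}.

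Heidari, Shirani and Pradhan \cite{HSP} brought this question to channels with independent messages, where feedback supplies the correlation. For two three-user interference channels, they gave bounds and outlined arguments that near-optimal codes have effective length greater than one and bounded above. They found the capacity of their first example in a case where the two transmitters learn exactly the same noise, and there long codes are optimal.

These works point to a best intermediate length, but they do not identify it. To do so one needs a converse which holds for all codes and is tight at one finite length. We are not aware of such a converse. Bounds for codes with a prescribed locality or stability \cite{Gal,MM,MCW,WG} impose the constraint from outside. Noncomputability theorems for network capacities (see \cite{Unc} and its references) address the different question of whether a general algorithm exists.

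In this paper we prove such a converse for channels built around the link of \cite[Example 1]{HSP}. Two transmitters learn binary noise sequences with correlation $\rho$. A receiver observes a third sequence, which has correlation $\theta$ with each of them. The link is on with probability $\alpha$ and has crossover probability $(1-\gamma)/2$, where $0<\gamma\le3/5$. Let $\Phi(x)$ be the capacity of a binary symmetric channel with crossover probability $(1-x)/2$, and let $C_0$ be the capacity of the first user without the link. Our results are as follows.
\begin{enumerate}
\item If $\rho>\theta^2$, the maximum in
\[
C=C_0+\alpha\max_{k}\Big[\frac{1+\rho^k}{2}\,\Phi(\gamma)-\Phi(\gamma\theta^k)\Big]
\]
is attained at a finite $k^*$. If also $\alpha k^*\le1$, then $C$ is the capacity of the first user. When the maximizer is unique, the spectrum of every capacity-achieving sequence of codes concentrates on $k^*$ (Theorem \ref{thm:main}). All values of $k^*$ occur, with no change of alphabets.
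\item If $\alpha$ is below an explicit entropy bound, codes of unbounded effective length are sub-optimal exactly when $\rho>\theta^2$ (Theorem \ref{thm:threshold}).
\item There is one three-user channel on which every effective length is necessary, each on its own edge of the capacity region (Theorem \ref{thm:three}).
\end{enumerate}

The main tool is an inequality for bounded functions on the discrete cube. In the stated parameter ranges, it shows that parities give the best trade-off between noise stability and the information revealed by a noisy copy of the input. Its proof treats the even and odd parts of a function with different tangent lines.

Several ingredients are borrowed. Using feedback or past states to describe noise to a receiver is an idea from \cite{Dueck80,LS}, also used in \cite{HSP}. A term of the form $\Phi(\theta^k)$ appears in Gallager's bound for parity checks of weight $k$ \cite{Gal}. Courtade and Kumar \cite{CK} asked which Boolean function is \emph{most} informative about a noisy input. Combining the power series of $\Phi$ with Fourier analysis is familiar from work on their question \cite{OSW}.

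Section II describes the model, and Section III recalls the dependency spectrum. Section IV contains the results, and Section V concludes. The longer proofs are in the appendices.

\section{Definitions and Model}
\subsection{Notations}
Logarithms are natural. A \emph{sign} is a variable with values in $\{-1,1\}$, and $X^n=(X_1,\dots,X_n)$. A sign with mean $x$ has entropy $\ln2-\Phi(x)$, where
\begin{equation}\label{eq:Phi}
\Phi(x)=\frac{1+x}{2}\ln(1+x)+\frac{1-x}{2}\ln(1-x)=\sum_{m\ge1}\frac{x^{2m}}{2m(2m-1)}.
\end{equation}
Thus $\Phi(x)/x^2$ increases from $1/2$ to $\ln2$ on $(0,1]$. For $0<q<1$ we set $q^\infty=0$.

\subsection{Model}
We use the memoryless interference channel with feedback (IC-FB) of \cite{HSP}, with two or three users. In our examples the feedback $Z_i$ to transmitter $i$ is a function of the output $Y_i$ at its own receiver.

\begin{definition}
A code of length $n$ has independent messages $W_i$, uniform on sets of size $e^{nR_i}$. The input of transmitter $i$ at time $j$ is a function of $(W_i,Z_i^{j-1})$, and receiver $i$ estimates $W_i$ from $Y_i^n$. The probability that some estimate is wrong is $P_e$. A sequence of codes \emph{achieves} a rate vector if $n\to\infty$, $P_e\to0$, and the lower limits of its rates are at least the given ones. The capacity region is the set of achievable vectors.
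\end{definition}

Both examples are built from the following two components. All channel noises are independent from one use to the next.

\emph{The state} is a triple of signs $(S_1,S_2,T)$ with distribution
\[
P(s_1,s_2,t)=\tfrac18\big(1+\rho s_1s_2+\theta t(s_1+s_2)\big),\qquad 0<\rho<1,\quad 0<\theta\le\tfrac{1+\rho}{2}.
\]
Each sign is uniform, $\EE S_1S_2=\rho$, and $\EE S_1T=\EE S_2T=\theta$. We put $C_0=2\ln2-H(S_1,S_2|T)$.

\emph{The link} takes a sign $A$ from transmitter 1, a sign $B$ from transmitter 2, and a switch $G\in\{0,1\}$. Its output is
\[
V=\begin{cases}GNA,&E=1,\\ GNB,&E=-1,\end{cases}
\]
where $E$ is a uniform sign and $N$ is a sign of mean $\gamma$. These two signs are independent of each other and of the state. We say that the link is \emph{on} when $G=1$. It is then the link of \cite[Example 1]{HSP}: a binary symmetric channel if $A=B$, and pure noise otherwise. Throughout the paper, $0<\gamma\le3/5$.

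\section{Background and Prior Results}
We recall some Fourier analysis on $\{-1,1\}^n$ with the uniform measure \cite{OD}. Every real function has an expansion $f(s)=\sum_{I}\hat f(I)\prod_{i\in I}s_i$. We write $\langle f,g\rangle=\EE fg$. The noise operator $\KK_q$ multiplies $\hat f(I)$ by $q^{|I|}$. For the state above,
\begin{equation}\label{eq:noise}
\EE[f(S_1^n)g(S_2^n)]=\langle f,\KK_\rho g\rangle,\qquad \EE[f(S_i^n)\,|\,T^n]=(\KK_\theta f)(T^n).
\end{equation}

\begin{definition}
The dependency spectrum of $f:\{-1,1\}^n\to[-1,1]$ is the probability distribution on $\{0,1,2,\dots,\infty\}$ given by
\[
\nu_f(d)=\sum_{|I|=d}\hat f(I)^2\quad(d<\infty),\qquad \nu_f(\infty)=1-\EE f^2 .
\]
Its mean is the effective length of $f$.
\end{definition}

For sign-valued $f$ this is the spectrum of \cite{SP17,HSP}, grouped by degree. We include the constant term, and normalize so that a parity of $k$ symbols has effective length $k$. The mass at $\infty$ accounts for randomness that does not come from the observed sequence.

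For two such functions $f,g$ we always write $u=(f+g)/2$ and $v=(f-g)/2$. Then
\begin{equation}\label{eq:uv}
\langle f,\KK_\rho g\rangle=\sum_{d<\infty}\rho^d\big(\nu_u(d)-\nu_v(d)\big),\qquad
\nu_u(d)+\nu_v(d)=\frac{\nu_f(d)+\nu_g(d)}2\quad(d<\infty).
\end{equation}

\begin{definition}
For a code on either of our channels, let
\[
f_j(s)=\EE[A_j\,|\,S_1^n=s,G^n],\qquad g_j(s)=\EE[B_j\,|\,S_2^n=s,G^n].
\]
The spectrum of the code is the average over the times at which the link is on:
\[
\Sp(d)=\frac{\sum_{j}\EE\big[G_j\,(\nu_{f_j}(d)+\nu_{g_j}(d))/2\big]}{\sum_j\EE G_j}.
\]
A sequence of codes is \emph{long} if $\Sp(d)\to0$ for every finite $d$.
\end{definition}

\begin{remark}
Necessity has to be stated for the distribution $\Sp$ rather than for its mean. Appending $n^{2/3}$ channel uses that carry parities of length $n$ leaves the limiting rates unchanged, but sends the mean to infinity.
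\end{remark}

We also use privacy amplification \cite{BBCM}, \cite[Ch.~17]{CsK}, in the following form. If $0\le r\ln2<H(S_2|T)$, there are maps $h_m:\{-1,1\}^m\to\{-1,1\}^{\lfloor rm\rfloor}$ with
\begin{equation}\label{eq:hash}
H\big(h_m(S_2^m)\,|\,T^m\big)=rm\ln2-o(m).
\end{equation}

\section{Main Results}
\begin{example}\label{ex:one}
Transmitter 1 sends signs $(X_{11},X_{12},A)$, and transmitter 2 sends signs $(X_2,B)$. The switch $G$ is an independent channel noise with $P(G=1)=\alpha\in(0,1]$. The outputs and the feedback are
\begin{align*}
Y_1&=(X_{11}S_1,\;X_{12}S_2,\;T,\;V),& Z_1&=(X_{11}S_1,\;G),\\
Y_2&=(X_2,\;S_2,\;G),& Z_2&=Y_2 .
\end{align*}
Since $G=|V|$, the feedback $Z_1$ is a function of $Y_1$. Transmitter $i$ learns the past values of $S_i$ and $G$. The two transmitters can use the link to help receiver 1 remove its noise.
\end{example}

Put $\mu=\Phi(\gamma)/2$ and $x_d=\gamma\theta^d$, and define
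\[
J(d)=\mu(1+\rho^d)-\Phi(x_d),\qquad \mu_k=\frac{\Phi(x_k)-\Phi(x_{k+1})}{\rho^k-\rho^{k+1}} .
\]
Suppose both transmitters send a parity of $d$ state symbols. The first term of $J(d)$ is the capacity of the link times the probability that they agree, and it decreases with $d$. The second term is the part that the receiver could already predict from $T^n$, and it also decreases with $d$.

We have $J(0)=0$, $J(\infty)=\mu$, and
\[
J(k+1)-J(k)=(\mu_k-\mu)(\rho^k-\rho^{k+1}).
\]
Suppose $\rho>\theta^2$. By \eqref{eq:Phi}, $\mu_k$ is a positive combination of the sequences $(\theta^{2m}/\rho)^k$, so it decreases strictly to zero. The smallest maximizer of $J$ is therefore
\[
k^*=\min\{k:\mu_k\le\mu\},
\]
and it is the only maximizer unless $\mu_{k^*}=\mu$. Since $J$ eventually decreases strictly to $\mu$, we have $J(k^*)>\mu$. In particular $k^*\ge1$.

\begin{theorem}\label{thm:main}
In Example \ref{ex:one}, let $0<\gamma\le3/5$, $\rho>\theta^2$ and $\alpha k^*\le1$. The capacity region is the set of nonnegative pairs with
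\[
R_1\le C:=C_0+\alpha\max_kJ(k),\qquad R_2\le\ln2 .
\]
It is achieved with link inputs that are parities of $k^*$ state symbols, apart from a vanishing fraction of constants.

If $k^*$ is the unique maximizer, there is $c=c(\gamma,\theta,\rho)>0$ such that every code satisfies
\begin{equation}\label{eq:stab}
(1-P_e)R_1-\frac{\ln2}{n}\le C-c\,\alpha\big(1-\Sp(k^*)\big).
\end{equation}
In that case $\Sp(k^*)\to1$ along every sequence of codes that achieves $R_1=C$.
\end{theorem}

The proof rests on three lemmas. For $f,g:\{-1,1\}^n\to[-1,1]$, define
\[
\Lambda(f,g)=\mu\big(1+\langle f,\KK_\rho g\rangle\big)-\EE\,\Phi(\gamma\KK_\theta u).
\]

\begin{lem}\label{lem:outer}
Every code for Example \ref{ex:one} satisfies
\[
\frac1nI(W_1,W_2;Y_1^n)\le C_0+\frac1n\sum_{j=1}^n\EE\big[G_j\Lambda(f_j,g_j)\big].
\]
\end{lem}
\begin{proof}
See Appendix \ref{app:outer}.
\end{proof}

\begin{lem}\label{lem:ext}
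Let $0<\gamma\le3/5$ and $\rho>\theta^2$. There is $c=c(\gamma,\theta,\rho)\ge0$, positive if $k^*$ is the unique maximizer of $J$, such that for all $n$ and all $f,g:\{-1,1\}^n\to[-1,1]$,
\[
\Lambda(f,g)\le J(k^*)-c\Big(1-\frac{\nu_f(k^*)+\nu_g(k^*)}{2}\Big).
\]
\end{lem}
\begin{proof}
See Appendix \ref{app:ext}.
\end{proof}

\begin{lem}\label{lem:inner}
Let $k\ge1$ and $0\le\beta\le\min(\alpha,1/k)$. Suppose that $\beta=\alpha$ or $(\alpha-\beta)\ln2<(1-\beta k)H(S_2|T)$. Then
\[
(R_1,R_2)=\big(C_0+\beta J(k)+(\alpha-\beta)\mu,\ \ln2\big)
\]
is achievable in Example \ref{ex:one}. If $\beta=\alpha$, the link inputs can be taken to be parities of $k$ state symbols, apart from a vanishing fraction of constants.
\end{lem}
\begin{proof}
See Appendix \ref{app:inner}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Achievability is Lemma \ref{lem:inner} with $k=k^*$ and $\beta=\alpha$. For the converse, $(S_2^n,G^n)$ is independent of $W_2$, so $I(W_2;Y_2^n)\le n\ln2$. Fano's inequality gives
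\[
(1-P_e)nR_1-\ln2\le I(W_1,W_2;Y_1^n).
\]
Lemmas \ref{lem:outer} and \ref{lem:ext}, together with $\sum_j\EE G_j=\alpha n$, now give \eqref{eq:stab} with the constant of Lemma \ref{lem:ext}.
\end{proof}

\begin{corollary}
Fix $0<\gamma\le3/5$. For every $k\ge1$ there is a nonempty open set of parameters $(\theta,\rho,\alpha)$ on which every sequence of codes achieving the capacity of user 1 has $\Sp(k)\to1$.
\end{corollary}
\begin{proof}
It suffices to find parameters with $\mu_k<\mu<\mu_{k-1}$, which is an open condition, and to take $\alpha<1/k$. Let $\theta=1/4$ and $\rho\in[1/2,1)$. At $\rho=1/2$ we have $\mu_1\le4\Phi(\gamma/4)\le\Phi(\gamma)/4<\mu$. Since $k^*\ge1$, this settles $k=1$. For $k\ge2$, the average $(\mu_{k-1}+\mu_k)/2$ is below $\mu$ at $\rho=1/2$ and tends to infinity as $\rho\to1$. It therefore equals $\mu$ for some $\rho$.
\end{proof}

For instance, $\gamma=0.5$, $\theta=0.8$ and $\rho=0.98$ give $k^*=9$. Here $J(9)\approx0.118$, while $J(1)\approx0.047$ and $J(\infty)\approx0.065$.

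\begin{corollary}
Consider the multiple-access channel with inputs $(X_{11},A)$ and $(X_{12},B)$, output $Y_1$ as in Example \ref{ex:one}, and feedback $(X_{11}S_1,G)$ and $(X_{12}S_2,G)$ to the respective transmitters. Under the assumptions of Theorem \ref{thm:main}, its sum capacity is $C$.
\end{corollary}
\begin{proof}
Lemma \ref{lem:outer} bounds the information about both messages, and its proof applies without change. The scheme of Appendix \ref{app:inner} with $\beta=\alpha$ creates a memoryless multiple-access channel. The mutual information computed there uses independent inputs $X_{11}$ and $X_{12}$, so it is an achievable sum rate.
\end{proof}

The next theorem determines when long codes are sub-optimal. It does not require $\alpha k^*\le1$.

\begin{theorem}\label{thm:threshold}
In Example \ref{ex:one}, let $\alpha\ln2<H(S_2|T)$, and put $C_\infty=C_0+\alpha\mu$. No long sequence of codes achieves a rate $R_1>C_\infty$. Moreover:
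\begin{enumerate}
\item If $\rho\le\theta^2$, the capacity of user 1 is $C_\infty$, and every sequence of codes that achieves it is long.
\item If $\rho>\theta^2$, the capacity of user 1 is strictly larger than $C_\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
From \eqref{eq:uv} and $\Phi(x)\ge x^2/2$,
\begin{equation}\label{eq:quad}
\Lambda(f,g)\le\mu+\sum_{d<\infty}\Big[\big(\mu\rho^d-\tfrac12x_d^2\big)\nu_u(d)-\mu\rho^d\nu_v(d)\Big].
\end{equation}
Hence the bound of Lemma \ref{lem:outer} is at most $C_\infty+\alpha\mu\sum_d\rho^d\Sp(d)$. For a long sequence this tends to $C_\infty$.

Let $\rho\le\theta^2$. Since $\gamma^2/2\ge\mu/\ln2\ge1.4\mu$, we have $x_d^2/2\ge1.4\mu\rho^d$. By \eqref{eq:quad} and \eqref{eq:uv}, the bound of Lemma \ref{lem:outer} is then at most $C_\infty-0.4\,\alpha\mu\sum_d\rho^d\Sp(d)$. Lemma \ref{lem:inner} with $\beta=0$ achieves $C_\infty$. This proves 1).

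If $\rho>\theta^2$, apply Lemma \ref{lem:inner} with $k=k^*$ and a small $\beta>0$, and recall that $J(k^*)>\mu$.
\end{proof}

\begin{remark}
If $\theta^2\ge\ln2$, the terms $d=0,1$ in \eqref{eq:quad} are nonpositive. The limit $C_\infty$ then applies to every sequence with $\Sp(d)\to0$ for all finite $d\ge2$. This is the spectral shape found for single-letter ensembles in \cite{SP17}. On the other hand, $J(k^*)\to2\mu$ as $\rho\to1$ with $\theta$ fixed. So for $\alpha\le1/k^*$, the intermediate length can nearly double the contribution of the link.
\end{remark}

\subsection{The Second Example}
In Example \ref{ex:one}, the optimal length changes with the channel. We now give one channel on which it changes along the boundary of the capacity region. Disagreement on the link costs user 2 some rate, and turning the link on costs user 3.

\begin{example}\label{ex:two}
Fix $\gamma=\theta=1/2$ and $\rho=3/4$. Transmitter 1 sends signs $(X_{11},X_{12},X_{13},A)$, and transmitter 2 sends signs $(X_2,B)$. Transmitter 3 sends a sign $X_3$ and chooses the switch $G$. Let $E_2,E_3$ be further independent uniform signs. Put $U=X_2$ if $A=B$, and $U=E_2$ otherwise. The outputs are
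\[
Y_1=(X_{11}S_1,\;X_{12}S_2,\;X_{13}E,\;T,\;V),\qquad Y_2=(U,S_1,S_2),\qquad
Y_3=\begin{cases}X_3,&G=0,\\E_3,&G=1.\end{cases}
\]
The feedback is $Z_1=X_{11}S_1$ and $Z_2=S_2$. Transmitter 3 has none.
\end{example}

Define the rate triples
\[
Q=(C_0,\ln2,\ln2),\qquad
Q_k=Q+\frac1k\Big(\Phi(\gamma)-\Phi(x_k),\ -\frac{1-\rho^k}{2}\ln2,\ -\ln2\Big)\quad(k\ge1),
\]
and let $\sigma_k=\Phi(\gamma)-\Phi(x_k)-\mu_k(1-\rho^k)$.

\begin{theorem}\label{thm:three}
The following hold for Example \ref{ex:two}.
\begin{enumerate}
\item For every $k\ge0$, every achievable triple satisfies
\begin{equation}\label{eq:face}
R_1\le C_0+2\mu_k\Big(1-\frac{R_2}{\ln2}\Big)+\sigma_k\Big(1-\frac{R_3}{\ln2}\Big).
\end{equation}
\item For every $k\ge1$, the triangle with vertices $Q,Q_k,Q_{k+1}$ is achievable and meets \eqref{eq:face} with equality. In particular, the capacity region has infinitely many two-dimensional faces.
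\item For every $k\ge1$, a sequence of codes that achieves a point of the segment $[Q,Q_k]$ other than $Q$ must have $\Sp(k)\to1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:three}.
\end{proof}

\section{Conclusion}
For the channels of Theorem \ref{thm:main}, the trade-off proposed in \cite{HSP} between coding efficiency and correlation gives the capacity exactly. The effective length is the variable being optimized, and a unique maximizer determines the limiting spectrum of all optimal codes. Example \ref{ex:two} shows that a single channel can require every length.

We have not determined the capacity of Example \ref{ex:one} when $\rho>\theta^2$ and $\alpha k^*>1$. The converse still holds there, but there are too few state symbols to form disjoint parities. The exact formula for links with $\gamma>3/5$, and the rest of the boundary in Example \ref{ex:two}, also remain open.

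\appendices
\section{Proof of Lemma \ref{lem:outer}}\label{app:outer}
Let $W=(W_1,W_2)$. By induction on time, $A_j$ is a function of $(W_1,S_1^{j-1},G^{j-1})$, and $B_j$ is a function of $(W_2,S_2^{j-1},G^{j-1})$. Given $W$, the inputs $X_{11,j},X_{12,j}$ can be computed from $Y_1^{j-1}$. So, given $W$, the sequences $Y_1^n$ and $(S_1^n,S_2^n,T^n,G^n,V^n)$ determine each other.

Given $W$, the states and $G^n$, the outputs $V_j$ are independent. If $G_j=1$, the entropy of $V_j$ is $\ln2-\Phi(\gamma)$ when $A_j=B_j$, and $\ln2$ otherwise. Hence
\begin{equation}\label{eq:cond}
H(Y_1^n|W)=nH(S_1,S_2,T)+nH(G)+\sum_j\EE\,G_j\big[\ln2-\mu(1+A_jB_j)\big].
\end{equation}
The messages are independent of each other, of the states and of $G^n$. So \eqref{eq:noise} gives
\[
\EE[A_jB_j|G^n]=\langle f_j,\KK_\rho g_j\rangle,\qquad
\EE[V_j|T^n,G^n]=G_j\,\gamma\,(\KK_\theta u_j)(T^n),
\]
where $u_j=(f_j+g_j)/2$. The second identity yields
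\begin{align*}
H(Y_1^n)&\le2n\ln2+H(T^n,G^n)+\sum_jH(V_j|T^n,G^n)\\
&=2n\ln2+nH(T)+nH(G)+\sum_j\EE\,G_j\big[\ln2-\Phi(\gamma\KK_\theta u_j)\big].
\end{align*}
Subtracting \eqref{eq:cond} and using the first identity proves the lemma. \qed

\section{Proof of Lemma \ref{lem:ext}}\label{app:ext}
Let $\Psi(x)=\Phi(x)-x^2/2$. This function is even, convex and nonnegative, and $\Psi''(x)=x^2/(1-x^2)$. For $k\ge0$ and finite $d$, let $\pi_k(d)$ be the element of $\{k,k+1\}$ congruent to $d$ modulo 2. Set $\pi_k(\infty)=k$. Define
\begin{align*}
\phi_k(d)&=\tfrac12x_d^2+\Psi(x_{\pi_k(d)})+\Psi'(x_{\pi_k(d)})\,(x_d-x_{\pi_k(d)}),\\
L_k(d)&=\Phi(x_k)+\mu_k(\rho^d-\rho^k).
\end{align*}
Thus $L_k(d)$ is the affine function of $\rho^d$ that equals $\Phi(x_d)$ at $d=k$ and $d=k+1$.

The first step bounds the entropy term by a linear function of the spectrum.

\begin{lem}\label{lem:split}
For every $k\ge0$ and every $u:\{-1,1\}^n\to[-1,1]$,
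\[
\EE\,\Phi(\gamma\KK_\theta u)\ge\sum_{d\le\infty}\nu_u(d)\,\phi_k(d).
\]
\end{lem}
\begin{proof}
For $i=0,1$, let $u^{(i)}$ be the part of $u$ with degrees congruent to $k+i$ modulo 2. In some order, these two functions are $(u(s)\pm u(-s))/2$. Therefore
\begin{equation}\label{eq:one}
|u^{(0)}(s)|+|u^{(1)}(s)|=\max\{|u(s)|,|u(-s)|\}\le1 .
\end{equation}
Put $a_i=\Psi'(x_{k+i})\ge0$ and $b_i=a_ix_{k+i}-\Psi(x_{k+i})$. The function $x\Psi'(x)-\Psi(x)$ increases from zero on $[0,1)$, so $b_0\ge b_1\ge0$. Since $\Psi$ is even and convex, $\Psi(y)\ge a_i|y|-b_i$ for all $y\in[-1,1]$.

Now take $y=\gamma\KK_\theta u$. By \eqref{eq:one} and $\Psi\ge0$, we have pointwise
\[
\Psi(y)\ge\sum_i|u^{(i)}|\,\Psi(y)\ge\sum_i\big(a_iu^{(i)}y-b_i|u^{(i)}|\big).
\]
Parseval's identity gives
\[
\EE y^2=\sum_{d}\nu_u(d)x_d^2,\qquad \EE u^{(i)}y=\sum_{d\equiv k+i}\nu_u(d)x_d,\qquad \EE(u^{(i)})^2=\sum_{d\equiv k+i}\nu_u(d),
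\]
with sums over finite $d$. Since $|u^{(i)}|\ge(u^{(i)})^2$, inequality \eqref{eq:one} also gives
\[
\sum_ib_i\,\EE\big[|u^{(i)}|-(u^{(i)})^2\big]\le b_0(1-\EE u^2)=b_0\nu_u(\infty).
\]
Combining these,
\[
\EE\Phi(y)\ge\sum_i\sum_{d\equiv k+i}\nu_u(d)\big(\tfrac12x_d^2+a_ix_d-b_i\big)-b_0\nu_u(\infty).
\]
This is the claim, because $\phi_k(\infty)=-b_0$.
\end{proof}

The second step compares $\phi_k$ with the line $L_k$.

\begin{lem}\label{lem:chord}
Let $\rho>\theta^2$ and $\kappa=(\rho-\theta^2)/(1-\theta^2)$. For all $k\ge0$ and $0\le d\le\infty$, we have $\Phi(x_d)\ge L_k(d)$ and
\[
\phi_k(d)-L_k(d)\ge\tfrac12\big(\kappa-\Psi''(x_{\min(d,k)})\big)\big(x_d-x_{\pi_k(d)}\big)^2 .
\]
\end{lem}
\begin{proof}
It suffices to treat finite $d$, since $d=\infty$ is the limit along $d\equiv k$ modulo 2. Write $\lambda=\theta^2$. For $0<q<\rho$, let
\[
\Delta_q(d)=q^d-q^k+q^k(1-q)\frac{1-\rho^{d-k}}{1-\rho}.
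\]
This is $q^d$ minus the affine function of $\rho^d$ that matches it at $d=k,k+1$. Summing geometric series gives
\begin{equation}\label{eq:Delta}
\Delta_q(d)=\begin{cases}
q^k(1-q)\sum_{i=1}^{l}(\rho^i-q^i),&d=k+1+l,\ l\ge0,\\[2pt]
q^k(1-q)\sum_{i=1}^{l}(q^{-i}-\rho^{-i}),&d=k-l,\ l\ge0.
\end{cases}
\end{equation}
In particular $\Delta_q(d)\ge0$. By \eqref{eq:Phi},
\begin{equation}\label{eq:series}
\Phi(x_d)-L_k(d)=\sum_{m\ge1}\frac{\gamma^{2m}\Delta_{\lambda^m}(d)}{2m(2m-1)}\ge\frac{\gamma^2}2\Delta_\lambda(d)\ge0 .
\end{equation}

Since $\rho=(1-\kappa)\lambda+\kappa$, convexity gives
\[
\rho^i-\lambda^i\ge\kappa(1-\lambda)\,i\lambda^{i-1},\qquad \lambda^{-i}-\rho^{-i}\ge\kappa(\lambda^{-i}-1).
\]
Also $\lambda^l\sum_{i=1}^l(\lambda^{-i}-1)=(1-\lambda)\sum_{i=1}^li\lambda^{i-1}$. So in both cases of \eqref{eq:Delta},
\[
\Delta_\lambda(d)\ge\kappa\,\lambda^{\min(d,k)}(1-\lambda)^2\sum_{i=1}^li\lambda^{i-1}.
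\]
Let $r=\lceil l/2\rceil$. In both cases $|d-\pi_k(d)|=2r$. Since $2r-1\le l$, comparing coefficients shows that $\sum_{i=1}^li\lambda^{i-1}\ge\big(\sum_{i=0}^{r-1}\lambda^i\big)^2$. Hence
\begin{equation}\label{eq:kappa}
\gamma^2\Delta_\lambda(d)\ge\kappa\,x_{\min(d,k)}^2(1-\theta^{2r})^2\ge\kappa\big(x_d-x_{\pi_k(d)}\big)^2 .
\end{equation}
Finally, $\Psi''$ is increasing on $[0,1)$, so Taylor's theorem gives
\[
\Phi(x_d)-\phi_k(d)\le\tfrac12\Psi''(x_{\min(d,k)})\big(x_d-x_{\pi_k(d)}\big)^2 .
\]
Together with \eqref{eq:series} and \eqref{eq:kappa}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ext}]
Write $K=k^*$ and $\lambda=\theta^2$. Call a finite degree $d$ \emph{useful} if $x_d^2/2<\mu\rho^d$, that is, if $(\lambda/\rho)^d<\Phi(\gamma)/\gamma^2$. We also call $\infty$ useful. Every degree above a useful one is useful, and $0$ is not useful. The degree $K$ is useful because $J(K)>\mu$.

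Let $c_0=-\ln\ln2>0.366$. A finite useful $d$ satisfies $(\lambda/\rho)^d<\ln2$, so $\rho/\lambda>1+c_0/d$. By Bernoulli's inequality,
\[
\kappa=\frac{\rho/\lambda-1}{\lambda^{-1}-1}\ge\frac{c_0}{d(\lambda^{-1}-1)}\ge\frac{c_0}{\lambda^{-d}-1}.
\]
On the other hand, $\gamma^2\le0.36$ gives
\[
\Psi''(x_d)=\frac{\gamma^2}{\lambda^{-d}-\gamma^2}\le\frac{0.36}{\lambda^{-d}-1}\le0.99\,\kappa .
\]
So Lemma \ref{lem:chord} yields
\begin{equation}\label{eq:useful}
\phi_k(d)-L_k(d)\ge\frac{\kappa}{200}\big(x_d-x_{\pi_k(d)}\big)^2\qquad\text{whenever $k$ and $d$ are useful.}
\end{equation}

Recall that $\mu_K\le\mu<\mu_{K-1}$. If $K-1$ is useful, choose $w\in[0,1)$ with $w\mu_{K-1}+(1-w)\mu_K=\mu$. Otherwise put $w=0$. In either case, set
\begin{gather*}
\bar\mu=w\mu_{K-1}+(1-w)\mu_K\le\mu,\qquad \phi=w\phi_{K-1}+(1-w)\phi_K,\\
\Gamma(d)=\phi(d)-\mu\rho^d-\Phi(x_K)+\mu\rho^K .
\end{gather*}
By \eqref{eq:uv} and Lemma \ref{lem:split},
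\begin{equation}\label{eq:gap}
\Lambda(f,g)\le\mu+\sum_{d\le\infty}\nu_u(d)\big(\mu\rho^d-\phi(d)\big)=J(K)-\sum_{d\le\infty}\nu_u(d)\Gamma(d).
\end{equation}
It remains to bound $\Gamma$ from below.

Suppose first that $d$ is not useful. Every tangent that enters $\phi$ with positive weight is taken at a useful degree, hence at a point below $x_d$. Its value at $x_d$ is therefore nonnegative. So $\phi(d)\ge x_d^2/2\ge\mu\rho^d$, and $\Gamma(d)\ge J(K)-\mu>0$.

Now suppose that $d$ is useful. Both $L_{K-1}$ and $L_K$ equal $\Phi(x_K)$ at $K$, so
\[
\Gamma(d)=w\big(\phi_{K-1}(d)-L_{K-1}(d)\big)+(1-w)\big(\phi_K(d)-L_K(d)\big)+(\mu-\bar\mu)(\rho^K-\rho^d).
\]
The first two terms are nonnegative by \eqref{eq:useful}. The third vanishes if $K-1$ is useful. If $K-1$ is not useful, then $d\ge K$ and the third term is again nonnegative. Thus $\Gamma\ge0$ everywhere.

Let $c=\inf_{d\ne K}\Gamma(d)\ge0$, and suppose that the maximizer is unique, so that $\mu_K<\mu$. For useful $d\notin\{K,K+1\}$ we have $|x_d-x_{\pi_K(d)}|\ge x_{K+1}(1-\lambda)$, so the second term is bounded away from zero. For $d=K+1$, the first term is positive if $w>0$, and the third is positive if $w=0$. Hence $c>0$ in this case.

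By \eqref{eq:gap}, $\Lambda(f,g)\le J(K)-c(1-\nu_u(K))$. By \eqref{eq:uv}, $\nu_u(K)\le(\nu_f(K)+\nu_g(K))/2$. This proves the lemma.
\end{proof}

\section{Proof of Lemma \ref{lem:inner}}\label{app:inner}
User 2 sends its message uncoded on $X_2$. For user 1, consider a frame of $\ell$ segments, each of $\ell$ channel uses. In the first segment $A=B=1$. In each later segment, the transmitters form a list of items from the state symbols of the preceding segment.
\begin{itemize}
\item There are $\lfloor\beta\ell\rfloor$ \emph{parity items}, built on disjoint sets of $k$ positions. For such a set $I$, the inputs are $A=\prod_{i\in I}S_{1,i}$ and $B=\prod_{i\in I}S_{2,i}$.
\item There are $\lfloor(\alpha-\beta)\ell\rfloor$ \emph{hash items}. Here $B$ runs through the output signs of a map \eqref{eq:hash}, applied to $S_2$ on the remaining positions. The input $A$ is a fresh codeword symbol of user 1.
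\end{itemize}
The hypotheses of the lemma ensure that there are enough positions. The transmitters repeat the current item until the feedback shows that the link was on, and then move to the next. If the list runs out, they send $A=B=1$. Unsent items are dropped at the end of the segment.

The number of times the link is on in a segment is binomial with mean $\alpha\ell$. So in each later segment, the expected numbers of dropped items and of constant inputs are $O(\sqrt\ell)$.

With these rules fixed, successive frames form a discrete memoryless channel for user 1. Its input $\mathbf X$ consists of the symbols $X_{11},X_{12}$ of the frame and the codeword symbols of the hash items. Bold letters denote sequences over the frame. Take $\mathbf X$ uniform. Then the first two components of $\mathbf Y_1$ are uniform and independent of $(\mathbf T,\mathbf G,\mathbf V)$. The computation leading to \eqref{eq:cond} gives
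\[
I(\mathbf X;\mathbf Y_1)=\ell^2C_0+H(\mathbf V|\mathbf T,\mathbf G)-\sum_j\EE\,G_j\big[\ln2-\mu(1+A_jB_j)\big].
\]

Condition on $(\mathbf T,\mathbf G)$. The link outputs for the individual parity items, for the individual constants, and for the group of hash items of each segment are then independent, because they involve disjoint state symbols. We evaluate their contributions to the last two terms.
\begin{itemize}
\item For a delivered parity item, $V$ has conditional mean $\pm x_k$, and $\EE AB=\rho^k$. It contributes $J(k)$.
\item A delivered constant contributes $J(0)=0$.
\item For the delivered hash items of a segment, the pairs $(A,B)$ have conditional divergence $o(\ell)$ from the uniform distribution, by \eqref{eq:hash}. By data processing, so do their outputs $V$. Also $\EE AB=0$. They contribute $\mu$ each, up to a total error $o(\ell)$.
\end{itemize}
Therefore $I(\mathbf X;\mathbf Y_1)/\ell^2\to C_0+\beta J(k)+(\alpha-\beta)\mu$ as $\ell\to\infty$. The channel coding theorem, applied across frames, completes the proof. \qed

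\section{Proof of Theorem \ref{thm:three}}\label{app:three}
\emph{Part 1).} Here $G^n$ is a function of $W_3$, the input $A_j$ is a function of $(W_1,S_1^{j-1})$, and $B_j$ is a function of $(W_2,S_2^{j-1})$. So $f_j$, $g_j$ and $u_j=(f_j+g_j)/2$ do not depend on $G^n$. Put $\alpha_j=P(G_j=1)$ and $\eta_j=P(A_j\ne B_j)$, and let $\bar\alpha,\bar\eta$ be their time averages. Let $W=(W_1,W_2,W_3)$. Then
\begin{align}
I(W_3;Y_3^n)&\le n\ln2-H(Y_3^n|W_3)=n(1-\bar\alpha)\ln2,\label{eq:R3}\\
I(W_2;Y_2^n)&\le n\ln2-H(U^n|W,S_1^n,S_2^n)=n(1-\bar\eta)\ln2.\label{eq:R2}
\end{align}
Given $W$, the output $Y_1^n$ is equivalent to $(S_1^n,S_2^n,T^n,E^n,V^n)$. As in Appendix \ref{app:outer},
\begin{align*}
H(Y_1^n|W)&=nH(S_1,S_2,T)+n\ln2+\sum_j\alpha_j\big[\ln2-\Phi(\gamma)\big],\\
H(Y_1^n|W_3)&\le3n\ln2+nH(T)+\sum_j\alpha_j\big[\ln2-\EE\Phi(\gamma\KK_\theta u_j)\big].
\end{align*}
Since $I(W_1;Y_1^n)\le I(W_1,W_2;Y_1^n|W_3)$, it follows that
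\begin{equation}\label{eq:R1}
\frac1nI(W_1;Y_1^n)\le C_0+\frac1n\sum_j\alpha_j\big[\Phi(\gamma)-\EE\Phi(\gamma\KK_\theta u_j)\big].
\end{equation}

For this channel $\kappa=2/3$ and $\Psi''(x_0)=1/3$. Put $D_k(d)=(x_d-x_{\pi_k(d)})^2/6$. Lemma \ref{lem:chord} gives $\phi_k(d)\ge L_k(d)+D_k(d)$ for all $k$ and $d$. By \eqref{eq:uv},
\[
\sum_d\nu_{u_j}(d)\rho^d\ge\langle f_j,\KK_\rho g_j\rangle=1-2\eta_j .
\]
So Lemma \ref{lem:split} gives
\[
\Phi(\gamma)-\EE\Phi(\gamma\KK_\theta u_j)\le\sigma_k+2\mu_k\eta_j-\sum_{d\le\infty}\nu_{u_j}(d)D_k(d).
\]
Insert this in \eqref{eq:R1} and use $\alpha_j\eta_j\le\eta_j$:
\begin{equation}\label{eq:slack}
\frac1nI(W_1;Y_1^n)\le C_0+\sigma_k\bar\alpha+2\mu_k\bar\eta-\frac1n\sum_j\alpha_j\sum_{d\le\infty}\nu_{u_j}(d)D_k(d).
\end{equation}
We have $\mu_k>0$, and $\sigma_k=\Phi(x_0)-L_k(0)\ge0$ by Lemma \ref{lem:chord}. Fano's inequality, with \eqref{eq:R3}, \eqref{eq:R2} and \eqref{eq:slack}, gives \eqref{eq:face}.

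\emph{Part 2).} Keeping $G=0$ and $A=B=1$ achieves $Q$. To achieve $Q_k$, use frames of length $\ell k+1$. At the times $ik+1$, $1\le i\le\ell$, the link is on, and transmitters 1 and 2 send the parities of their last $k$ state symbols. At all other times $G=0$ and $A=B=1$. Across frames, each user sees a memoryless channel that does not depend on the other messages.

User 3 sends noiselessly whenever $G=0$. Receiver 2 knows both state sequences, so it knows when $A\ne B$. Its channel has $\ell(1-\rho^k)/2$ erasures per frame on average. For user 1 with uniform $X_{11},X_{12},X_{13}$, the entropy bound leading to \eqref{eq:R1} is an equality, because the parities use disjoint positions. The mutual information per frame is therefore $(\ell k+1)C_0+\ell(\Phi(\gamma)-\Phi(x_k))$. Letting $\ell\to\infty$ gives $Q_k$, and time sharing gives the triangles.

The point $Q$ meets \eqref{eq:face} with equality. At $Q_d$, the right side of \eqref{eq:face} minus the left side is $(\Phi(x_d)-L_k(d))/d$, which vanishes for $d\in\{k,k+1\}$. The triangles are nondegenerate because $\rho^k\ne\rho^{k+1}$. Their planes are distinct because the $\mu_k$ are distinct.

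\emph{Part 3).} A point of $[Q,Q_k]$ meets \eqref{eq:face} with equality for both indices $k-1$ and $k$. Along a sequence of codes that achieves it, the last term of \eqref{eq:slack} must therefore tend to zero for both indices.

The function $D_k$ is bounded away from zero outside $\{k,k+1\}$, and $D_{k-1}$ is bounded away from zero outside $\{k-1,k\}$. Thus $\inf_{d\ne k}\big(D_{k-1}(d)+D_k(d)\big)>0$. With \eqref{eq:uv}, this gives
\[
\bar\alpha\big(1-\Sp(k)\big)\le\frac1n\sum_j\alpha_j\big(1-\nu_{u_j}(k)\big)\longrightarrow0 .
\]
If the point is not $Q$, then $R_1>C_0$, and \eqref{eq:R1} gives $\liminf\bar\alpha\ge(R_1-C_0)/\Phi(\gamma)>0$. Hence $\Sp(k)\to1$. \qed

\begin{thebibliography}{99}
\bibitem{GK} P. G\'acs and J. K\"orner, ``Common information is far less than mutual information,'' \emph{Probl. Control Inf. Theory}, vol. 2, 1973.
\bibitem{Wit} H. S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol. 28, 1975.
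\bibitem{Dueck81} G. Dueck, ``A note on the multiple access channel with correlated sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, 1981.
\bibitem{WKA} A. B. Wagner, B. G. Kelly, and Y. Altu\u{g}, ``Distributed rate-distortion with common components,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{SP17} F. Shirani and S. S. Pradhan, ``On the sub-optimality of single-letter coding in multi-terminal communications,'' arXiv:1702.01376.
\bibitem{SP19} F. Shirani and S. S. Pradhan, ``A new achievable rate-distortion region for distributed source coding,'' arXiv:1906.08810.
\bibitem{Pad} A. Padakandla, ``Communicating correlated sources over MAC and interference channels I: Separation-based schemes,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{HSP} M. Heidari, F. Shirani, and S. S. Pradhan, ``Bounds on the effective-length of optimal codes for interference channel with feedback,'' arXiv:1801.05294.
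\bibitem{Gal} R. G. Gallager, \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.
\bibitem{MM} A. Montanari and E. Mossel, ``Smooth compression, Gallager bound and nonlinear sparse-graph codes,'' in \emph{Proc. IEEE ISIT}, 2008.
\bibitem{MCW} A. Mazumdar, V. Chandar, and G. W. Wornell, ``Update-efficiency and local repairability limits for capacity approaching codes,'' arXiv:1305.3224.
\bibitem{WG} Z. Wen and A. Gohari, ``Stable source coding,'' arXiv:2601.16680.
\bibitem{Unc} ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.
\bibitem{Dueck80} G. Dueck, ``Partial feedback for two-way and broadcast channels,'' \emph{Inf. Control}, vol. 46, 1980.
\bibitem{LS} A. Lapidoth and Y. Steinberg, ``The multiple-access channel with causal side information: Common state,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{CK} T. A. Courtade and G. R. Kumar, ``Which Boolean functions maximize mutual information on noisy inputs?'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
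\bibitem{OSW} O. Ordentlich, O. Shayevitz, and O. Weinstein, ``An improved upper bound for the most informative Boolean function conjecture,'' in \emph{Proc. IEEE ISIT}, 2016.
\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge Univ. Press, 2014.
\bibitem{BBCM} C. H. Bennett, G. Brassard, C. Cr\'epeau, and U. M. Maurer, ``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, 1995.
\bibitem{CsK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.
\end{thebibliography}
\end{document}
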